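\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Guessing Cost: Exact Asymptotics for Independent Sources under a Multiscale Variance Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In guessing with costs, the values of a random variable are tried one at a time, and each trial is charged a price that depends on the value tried. For independent random variables whose costs multiply, Arslan and Haytaoglu enclosed the exponent of the optimal $\rho$-th moment between two R\'enyi entropy rates, obtained by rounding the costs down and up. We determine the moment itself up to a factor $1+o(1)$, for $\rho>0$, real costs, finite or countable alphabets, and variables that need not be identically distributed. We assume that the cost-weighted R\'enyi entropies are finite, that a tilted log-likelihood sum has a limit law on a growing scale, and that its truncated variances pass a summability test over dyadic scales. No lattice or non-lattice hypothesis is made; the arithmetic of the source enters through one explicit constant. The assumptions hold whenever the total cost of the $i$-th alphabet is polynomially bounded in $i$ and the variance of the tilted sum grows faster than $(\ln n)^2\ln\ln\ln n$. We show that the formula can fail at this threshold. Under the same assumptions, guessing in order of the probability-to-cost ratio is asymptotically optimal. We also give a necessary and sufficient condition for the exponent to be given by the cost-weighted entropies. Finally, the asymptotic formula is carried over to bounded additive costs, which model repair bandwidth in distributed storage.
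\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{guesser} who wants to learn the value of a discrete random variable $X$ proposes candidates one after another and is told only whether each one is right. The number of proposals is the \emph{guesswork}. Massey \cite{massey} bounded its mean in terms of Shannon's entropy. Ar\i kan \cite{arikan} showed that, for independent and identically distributed (i.i.d.) letters, its $\rho$-th moment grows exponentially at a rate governed by the R\'enyi entropy of order $1/(1+\rho)$.

Arslan and Haytaoglu \cite{AH} attached a cost $c(x)\ge1$ to each candidate and studied the total amount paid, the \emph{guessing cost}. Their main asymptotic result \cite[Thm.~III.3]{AH} concerns independent variables $X_1,\dots,X_n$, each with its own distribution and costs. They split every value of $X_i$ into $\lfloor c_i(x)\rfloor$ or $\lceil c_i(x)\rceil$ equally likely copies, which gives random variables $Z_i$ and $Y_i$. They then place the exponent of the optimal moment between the R\'enyi entropy rates of $\{Z_i\}$ and $\{Y_i\}$. For non-integer costs these rates generally differ, so the moment is located only within a factor exponential in $n$. In this paper we reduce that factor to $1+o(1)$ under two conditions on the source, which are stated in Section~\ref{sec:exact}.

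\subsection{Background and Past Work}

For unit costs, Ar\i kan's bounds were sharpened by Bozta\c{s} \cite{boztas} and by Sason and Verd\'u \cite{sason}, and both refinements were extended to costs in \cite{AH}. Exponents and large deviations for sources with memory are treated in \cite{malone,pfister,duffy}. Several works on unit costs look beyond the exponent. Andersson \cite{andersson} used a normal approximation to arrive at a leading term of the form $AB^nn^{-1/2}$ for the mean guesswork. Beirami et al.\ \cite{beirami} used tilted distributions to approximate the law of the guesswork at finite length. Higher-order terms have also been studied for guessing with errors \cite{sakai} and for guessing within a coset of a linear code \cite{tavakoli}.

With costs, the optimal order is itself a difficulty. Minimizing the $\rho$-th moment is the single-machine scheduling problem with objective $\sum_j w_jC_j^\rho$. Smith's ratio rule \cite{smith} solves it for $\rho=1$. For other $\rho$, the better order of two items can depend on their position in the list \cite{bansal}. H\"ohn and Jacobs \cite{hoehn} determined the worst-case loss of Smith's rule, which is unbounded as $\rho$ grows.

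Our method follows Bahadur and Ranga Rao \cite{bahadur} in combining an exponential tilt with a local limit theorem. For summands that are not identically distributed, the local limit theorem closest to our needs is Dolgopyat's \cite{dolgopyat}. It holds under tightness assumptions, in particular for uniformly bounded summands. Oscillating corrections from resonant frequencies appear in \cite{hafouta} for bounded integer-valued summands and in \cite{bobkov} for smoothed Bernoulli sums. The classical theory and its counterexamples are surveyed in \cite{weber}. The summands that arise here can be unbounded even for binary letters with unit costs, and their resonant frequencies can be dense in $\R$. We therefore prove the local estimate that we need.

\subsection{Motivating Example and Contribution}

Let the letters be i.i.d.\ and binary, with probabilities $(4/5,1/5)$ and costs $(1,9/4)$, and let the cost of a word be the product of the costs of its letters. By \cite{AH}, the least mean guessing cost grows exponentially with a base between $(2+\sqrt2)^2/5\approx2.33$ and $(2+\sqrt3)^2/5\approx2.79$. Our results give
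\begin{equation}\label{eq:example}
\min_{\G}\E[C_\G(X_1,\dots,X_n)]=(1+o(1))\,\frac{7}{4\sqrt{3\pi n}}\left(\frac{49}{20}\right)^n .
\end{equation}

Throughout, we assume that the cost-weighted R\'enyi entropy of each letter is finite, as it always is on a finite alphabet. Our contributions are as follows.
\begin{itemize}
\item For a single random variable, we give an expression that is within a factor $1+\rho$ of the optimal moment (Theorem~\ref{thm:oneshot}).
\item For independent letters with product costs, we characterize when the exponent is given by the cost-weighted entropies (Theorem~\ref{thm:exponent}). This closes the rounding gap of \cite{AH} for i.i.d.\ letters, and for all letters whose total costs grow more slowly than doubly exponentially.
\item Our main result, Theorem~\ref{thm:main}, gives the optimal moment up to a factor $1+o(1)$ and shows that Smith's rule attains it. It assumes a limit law for a tilted sum and a summability condition on truncated variances. The limit law need not be Gaussian. Corollaries~\ref{cor:poly} and \ref{cor:iid} give directly checkable cases.
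\item Theorem~\ref{thm:sharp} shows that the summability condition cannot be dropped, and that the variance threshold $(\ln n)^2\ln\ln\ln n$ in Corollary~\ref{cor:poly} cannot be lowered.
\end{itemize}

\subsection{Organization}

Section~II describes the model and the ratio strategy. Section~III presents the bounds, the exponent and the exact asymptotics. Section~IV treats additive costs in the setting of data repair, and Section~V concludes. The proofs are collected in the appendices.

\subsection{Notation}

We fix $\rho>0$ and put $\alpha\triangleq1/(1+\rho)$. We write $\E[\xi;A]$ for $\E[\xi\mathbf 1_A]$. For positive sequences, $x_n\sim y_n$ means $x_n/y_n\to1$, and $x_n\asymp y_n$ means that the ratio eventually lies between two positive constants. The imaginary unit is $\ii$, the Fourier transform is $\hat h(u)=\int e^{\ii uz}h(z)\,dz$, and $\|\cdot\|_q$ is the $L^q$ norm. A subset of $\R$ is \emph{$\delta$-separated} if any two of its points are at distance at least $\delta$. Implied constants may depend on $\rho$ and on the source, but not on $n$.

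\section{Problem Statement and the Ratio Strategy}

Let $X$ take values in a finite or countably infinite set $\mathcal X$, with probabilities $P(x)>0$ and real costs $c(x)\ge1$. On a finite alphabet, any positive costs can be rescaled to meet this requirement. A \emph{strategy} is a bijection $\G$ from $\mathcal X$ onto $\{1,\dots,|\mathcal X|\}$, or onto the positive integers if $\mathcal X$ is infinite. The guessing cost and its optimal moment are
\begin{equation}
C_\G(x)\triangleq\sum_{x':\,\G(x')\le\G(x)}c(x'),\qquad K(X)\triangleq\inf_\G\E[C_\G(X)^\rho].
\end{equation}

\begin{definition}[Ratio Strategy]
A \emph{ratio strategy} $\G^\circ$ lists the values in non-increasing order of $P(x)/c(x)$, with ties broken arbitrarily.
\end{definition}

A ratio strategy exists, because only finitely many ratios exceed any positive level. It does not depend on $\rho$, and it need not be optimal.

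\textbf{Example:} Take $\rho=2$, probabilities $(0.35,0.65)$ and costs $(1,2)$. The ratio strategy starts with the first value and has second moment $6.2$. The reverse order achieves $5.75$.

Now let $X_1,X_2,\dots$ be independent, where $X_i$ has alphabet $\mathcal X_i$, distribution $P_i$ and costs $c_i\ge1$. A guess is a whole word, and its cost is
\begin{equation}\label{eq:product}
c(x_1,\dots,x_n)=\prod_{i=1}^nc_i(x_i).
\end{equation}
This is the convention used in the proof of the exponent theorem in \cite[App.~E]{AH}. We write $K_n\triangleq K(X_1,\dots,X_n)$, and $K_n^\circ$ for the moment achieved by any ratio strategy on words. When $\mathcal X_i$ is finite, $B_i\triangleq\sum_xc_i(x)$ denotes its total cost.

\section{Bounds and Asymptotics for Moments of the Guessing Cost}

We begin with an auxiliary random variable that takes the place of the rounded variables of \cite{AH}.

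\begin{definition}[Tilted Log-Likelihood]\label{def:tilt}
The \emph{cost-weighted R\'enyi entropy} of $X$ is
\begin{equation}
H_\alpha(X;c)\triangleq\frac{\ln\Theta}{1-\alpha},\qquad \Theta\triangleq\sum_xP(x)^\alpha c(x)^{1-\alpha},
\end{equation}
and is assumed finite throughout. Put
\begin{equation}
Q(x)\triangleq\frac{P(x)^\alpha c(x)^{1-\alpha}}{\Theta},\qquad s(x)\triangleq\alpha\ln\frac{c(x)}{P(x)}\ge0 .
\end{equation}
Let $S\triangleq s(X^*)$, where $X^*$ has distribution $Q$. Let $W$ be an independent exponential variable with mean one, and let
\begin{equation}\label{eq:g}
g(z)\triangleq\E[e^{S-z};S\le z]
\end{equation}
be the density of $S+W$.
\end{definition}

For unit costs, $H_\alpha(X;c)$ is the R\'enyi entropy $H_\alpha(X)$. The rounded variables of \cite{AH} satisfy $H_\alpha(Z)=H_\alpha(X;\lfloor c\rfloor)$ and $H_\alpha(Y)=H_\alpha(X;\lceil c\rceil)$.

For the sequence $\{X_i\}$, let $S_1,S_2,\dots$ be the corresponding variables, taken independent. Put
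\begin{equation}
\Lambda_n\triangleq\sum_{i=1}^nH_\alpha(X_i;c_i),\qquad T_n\triangleq\sum_{i=1}^nS_i,\qquad \varphi_i(t)\triangleq\E e^{\ii tS_i},\qquad \phi_n\triangleq\prod_{i=1}^n\varphi_i .
\end{equation}
Let $g_n$ be the density of $T_n+W$, and let $V_n\triangleq\operatorname{Var}(T_n)$ when this is finite. Under \eqref{eq:product}, Definition~\ref{def:tilt} applied to the word $(X_1,\dots,X_n)$ yields exactly $\Lambda_n$, $T_n$ and $g_n$.

\subsection{Lower and Upper Bounds}

\begin{theorem}\label{thm:oneshot}
Let
\begin{equation}
F\triangleq e^{\rho H_\alpha(X;c)}\int_\R g^{1+\rho},\qquad \eta\triangleq\frac{\E[c(X)^\rho]}{F}=\frac{\sum_xQ(x)^{1+\rho}}{\int g^{1+\rho}},
\end{equation}
and $r\triangleq\max\{1,\rho\}$. Then every ratio strategy satisfies
\begin{equation}\label{eq:oneshot}
F\le K(X)\le\E[C_{\G^\circ}(X)^\rho]\le F\cdot\min\big\{1+\rho,\ (1+\eta^{1/r})^r\big\}.
\end{equation}
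\end{theorem}
\begin{proof}
See Appendix~\ref{app:oneshot}.
\end{proof}

The quantity $F$ is the value of the fractional relaxation familiar from scheduling, in which a guess may succeed after only part of its cost has been paid. The factor $1+\rho$ is attained on a one-letter alphabet. Jensen's inequality gives $\int g^{1+\rho}\le1/(1+\rho)$. Hence \eqref{eq:oneshot} implies the bound $K(X)\le e^{\rho H_\alpha(X;c)}$, which is obtained in \cite[App.~D]{AH} before the costs are rounded.

\subsection{Guessing Cost Exponent for Real Costs}

\begin{theorem}\label{thm:exponent}
For independent letters with product costs, $\frac1\rho\ln K_n=\Lambda_n+o(n)$ if and only if
\begin{equation}\label{eq:criterion}
\lim_{n\to\infty}\frac1n\ln\int_\R\frac{\prod_{i=1}^n|\varphi_i(t)|^2}{1+t^2}\,dt=0 .
\end{equation}
Condition \eqref{eq:criterion} holds if all the pairs $(P_i,c_i)$ are equal. It also holds if the alphabets are finite and $\ln(1+\ln B_i)=o(i)$.
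\end{theorem}
\begin{proof}
See Appendix~\ref{app:exponent}.
\end{proof}

\begin{remark}
Theorem~III.3 of \cite{AH} is printed with equalities: the upper limit of $\frac1{n\rho}\ln K_n$ is equated with the rate of $\{Y_i\}$, and the lower limit with that of $\{Z_i\}$. The argument given there yields inequalities, and we read the theorem in that way. Indeed, $H_\alpha(X;c)$ is strictly increasing in each cost. So for i.i.d.\ letters with a non-integer cost, the limit exists and lies strictly between the two rates. For i.i.d.\ letters with integer costs, the limit is the common rate of $\{Y_i\}$ and $\{Z_i\}$, which equals $H_\alpha(X_1)$ only for unit costs.
\end{remark}

\begin{remark}
The condition $\ln(1+\ln B_i)=o(i)$ cannot be relaxed to linear growth with a small slope. Fix an integer $m\ge1$. For $i=km$, give $X_i$ two values, with costs $(1,e^{2^k})$ and probabilities proportional to $(1,e^{-\rho2^k})$. Let all other $X_i$ be constant, with unit cost. Then $\ln(1+\ln B_i)\le(i/m)\ln2+O(1)$. The sum $T_n$ is uniform on $2^{\lfloor n/m\rfloor}$ points with spacing $2$, so $g_n\le2^{1-\lfloor n/m\rfloor}$. Theorem~\ref{thm:oneshot} now gives $\frac1\rho\ln K_n\le\Lambda_n-(n/m)\ln2+O(1)$.
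\end{remark}

\subsection{Exact Asymptotics}\label{sec:exact}

Let $\tilde S_i\triangleq S_i-S_i'$, where $S_i'$ is an independent copy of $S_i$. The variance available at scale $2^j$, measured in units of that scale, is
\begin{equation}
\lambda_{n,j}\triangleq4^{-j}\sum_{i=1}^n\E\big[\tilde S_i^2;|\tilde S_i|\le2^j\big].
\end{equation}
We use the following two conditions.
\begin{itemize}
\item[(A1)] There are reals $m_n$ and $\sigma_n\to\infty$ such that $(T_n-m_n)/\sigma_n$ converges in distribution.
\item[(A2)] With $J_n\triangleq\lfloor\log_2\sigma_n\rfloor$, for every $\eps>0$,
\begin{equation}
\lim_{k\to\infty}\ \limsup_{n\to\infty}\sum_{j=k}^{J_n-k}e^{-\eps\lambda_{n,j}}=0 .
\end{equation}
\end{itemize}
Condition (A1) describes $T_n$ on the scale $\sigma_n$. Condition (A2) asks for enough randomness at the scales between $1$ and $\sigma_n$. Neither prevents $T_n$ from concentrating on or near a lattice, and such concentration changes the moment by a constant factor. We now define this factor.

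\begin{definition}[Resonant Frequencies]
For $1\le n\le\infty$, let $D_n(t)\triangleq\sum_{i=1}^n(1-|\varphi_i(t)|^2)$. The set of \emph{resonant frequencies} is $\Gamma\triangleq\{t\in\R:D_\infty(t)<\infty\}$.
\end{definition}

\begin{proposition}\label{prop:structure}
Assume (A1) and (A2).
\begin{enumerate}
\item The limit law in (A1) has an integrable characteristic function $\psi$, and hence a bounded density $f$.
\item The set $\Gamma$ is a countable subgroup of $\R$.
\item There are reals $b_n$ such that $\theta(\gamma)\triangleq\lim_ne^{-\ii\gamma b_n}\phi_n(\gamma)$ exists for all $\gamma\in\Gamma$.
\item Let $\widehat\Gamma$ be the compact group of all homomorphisms $\chi$ from $\Gamma$ to the unit circle, with Haar probability measure $d\chi$. The series
\begin{equation}\label{eq:a}
a(\chi)\triangleq\sum_{\gamma\in\Gamma}\frac{\theta(\gamma)}{1-\ii\gamma}\,\overline{\chi(\gamma)}
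\end{equation}
converges unconditionally in $L^q(\widehat\Gamma)$ for every $1\le q<\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:structure}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $X_1,X_2,\dots$ be independent, with product costs and finite entropies $H_\alpha(X_i;c_i)$. If (A1) and (A2) hold, then
\begin{equation}\label{eq:main}
K_n\sim\frac{\kappa\int_\R f^{1+\rho}}{\sigma_n^{\rho}}\ \prod_{i=1}^n\Bigg[\sum_{x}P_i(x)^{\frac1{1+\rho}}c_i(x)^{\frac\rho{1+\rho}}\Bigg]^{1+\rho},
\qquad\kappa\triangleq\int_{\widehat\Gamma}|a(\chi)|^{1+\rho}\,d\chi .
\end{equation}
Here $1\le\kappa<\infty$, and $\kappa=1$ if and only if $\prod_{i=1}^\infty|\varphi_i(t)|=0$ for every $t\ne0$. Moreover, $K_n^\circ/K_n=1+O(\sigma_n^{-N})$ for every $N$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The product in \eqref{eq:main} equals $e^{\rho\Lambda_n}$. The theorem holds for every admissible choice of $\{b_n\}$, so $\kappa$ does not depend on that choice. For $\rho=1$, Parseval's identity gives $\kappa=\sum_{\gamma\in\Gamma}(1+\gamma^2)^{-1}\prod_{i}|\varphi_i(\gamma)|^2$.

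\subsection{Special Cases: Polynomial Costs and Identical Letters}

The first corollary concerns finite alphabets, as in \cite{AH}. It needs no stationarity, no entropy rate and no lower bound on the probabilities.

\begin{corollary}\label{cor:poly}
Suppose that the alphabets are finite, that $B_i\le(i+1)^b$ for some constant $b$, and that
\begin{equation}\label{eq:threshold}
\frac{V_n}{(\ln n)^2\ln\ln\ln n}\longrightarrow\infty .
\end{equation}
Then (A1) and (A2) hold with $\sigma_n^2=V_n$ and a standard normal limit, and
\begin{equation}\label{eq:gauss}
K_n\sim K_n^\circ\sim\frac{\kappa}{\sqrt{1+\rho}}\cdot\frac{e^{\rho\Lambda_n}}{(2\pi V_n)^{\rho/2}} .
\end{equation}
\end{corollary}

\begin{corollary}\label{cor:iid}
Suppose that all the pairs $(P_i,c_i)$ are equal and that (A1) holds with a non-degenerate limit. Then (A2) holds, and therefore so does \eqref{eq:main}. If $S_1$ is non-lattice, then $\kappa=1$. If $S_1$ is lattice with maximal span $h$, then
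\begin{equation}\label{eq:lattice}
\kappa=\frac{h^\rho\,(1-e^{-(1+\rho)h})}{(1+\rho)(1-e^{-h})^{1+\rho}} .
\end{equation}
\end{corollary}
\begin{proof}
Both corollaries are proved in Appendix~\ref{app:cor}.
\end{proof}

These results settle every i.i.d.\ source on a finite alphabet with at least two letters. If $c/P$ is not constant, then \eqref{eq:gauss} holds with $V_n=n\operatorname{Var}(S_1)$. If $c/P$ is constant, then $T_n$ is deterministic and $\eta\to0$, so Theorem~\ref{thm:oneshot} gives $K_n\sim K_n^\circ\sim e^{\rho\Lambda_n}/(1+\rho)$. In both cases a single strategy is asymptotically optimal for every $\rho>0$.

\textbf{Example:} For the source in Section~I-B we have $\rho=1$, $\Theta^2=49/20$, $Q=(4/7,3/7)$ and $h=\ln3$. Thus $V_n=\frac{12}{49}nh^2$ and $\kappa=\ln3$, which gives \eqref{eq:example}.

\textbf{Example:} Fix $0<\beta<2$. Take i.i.d.\ letters with unit costs and $P(x)$ proportional to $(x(\ln x)^{1+\beta})^{-(1+\rho)}$ for $x=2,3,\dots$. Then $\Pr(S_1>z)$ is asymptotic to a constant times $z^{-\beta}$. So (A1) holds with $\sigma_n=n^{1/\beta}$ and a stable limit of index $\beta$ \cite[Sec.~XVII.5]{feller}. The factor in front of $e^{\rho\Lambda_n}$ is then asymptotic to a constant times $n^{-\rho/\beta}$.

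\subsection{Sharpness of the Variance Condition}

\begin{theorem}\label{thm:sharp}
Fix $\rho>0$. Let $1\le\mu_1\le\mu_2\le\cdots$ tend to infinity, with $\sum_je^{-\eps\mu_j}=\infty$ for some $\eps>0$. There are independent binary letters with unit costs such that $\lim_n\lambda_{n,j}\asymp\mu_j$, condition (A1) holds with $\sigma_n^2=V_n$ and a standard normal limit, and yet
\begin{equation}
V_n^{\rho/2}e^{-\rho\Lambda_n}K_n\longrightarrow\infty .
\end{equation}
For $\mu_j=\ln(j+2)$, this source has $V_n\asymp(\ln n)^2\ln\ln\ln n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\begin{remark}\label{rem:dense}
If instead $\sum_je^{-\eps\mu_j}<\infty$ for every $\eps>0$, the same construction satisfies (A1) and (A2). Its group $\Gamma$ contains $2\pi2^{-k}$ for all $k\geq1$. Thus Theorem~\ref{thm:main} covers sources whose resonant frequencies are dense.
\end{remark}

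\section{An Application: Repair Bandwidth in Distributed Storage}

In the repair model of \cite[Sec.~IV-A]{AH}, the variable $X_i$ identifies the check relation that restores the $i$-th lost symbol, and trying option $x$ means downloading $d_i(x)$ symbols. We keep the joint guessing model, in which one trial tests one option for each symbol. Since bandwidth adds up, it is natural to replace \eqref{eq:product} by
\begin{equation}\label{eq:additive}
c(x_1,\dots,x_n)=\sum_{i=1}^nd_i(x_i).
\end{equation}
Let $K_n^+$ be the optimal $\rho$-th moment for these costs.

\begin{theorem}\label{thm:additive}
Let $X_1,X_2,\dots$ be independent on finite alphabets, with $1\le d_i(x)\le d$ for a constant $d$. Form $Q_i$ and $S_i$ from Definition~\ref{def:tilt} with unit costs, and suppose that (A1) and (A2) hold for them. Put $\bar d_n\triangleq\sum_{i=1}^n\sum_xQ_i(x)d_i(x)$. Then
\begin{equation}
K_n^+\sim\kappa\left(\int_\R f^{1+\rho}\right)\left(\frac{\bar d_n}{\sigma_n}\right)^{\rho}\exp\Big\{\rho\sum_{i=1}^nH_\alpha(X_i)\Big\},
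\end{equation}
and ratio strategies for the costs \eqref{eq:additive} attain these asymptotics.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:additive}.
\end{proof}

By Corollary~\ref{cor:poly}, conditions (A1) and (A2) hold when the number of repair options per symbol is bounded and \eqref{eq:threshold} is satisfied. The effective price of a trial is the mean download under the tilted distributions $Q_i$. In \cite[Sec.~IV-A]{AH} the moment is approximated by $\exp\{\rho\sum_iH_\alpha(X_i)\}$. For i.i.d.\ non-uniform letters with the costs \eqref{eq:additive}, that expression has the correct exponent, and the true moment exceeds it by a factor of order $n^{\rho/2}$.

\section{Conclusions and Future Work}

We have determined the optimal moments of the guessing cost up to a factor $1+o(1)$ for independent sources that satisfy (A1) and (A2), with product costs or bounded additive costs. For product costs, the formula has three parts: the cost-weighted R\'enyi entropy, the spread of the tilted log-likelihood, and an arithmetic constant. For polynomially bounded total costs, we have also found the order of variance above which the Gaussian form of the formula is guaranteed.

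Several questions remain. We give no rate of convergence in \eqref{eq:main}. Condition (A2) is sharp in the sense of Theorem~\ref{thm:sharp}, but we do not claim that it is necessary for each individual source. Finally, Theorem~\ref{thm:oneshot} does not use independence, so it offers a starting point for sources and costs with memory.

\appendices

\section{Proof of Theorem \ref{thm:oneshot}}\label{app:oneshot}

Definition~\ref{def:tilt} gives
\begin{equation}\label{eq:identities}
c(x)=\Theta Q(x)e^{s(x)},\qquad P(x)c(x)^\rho=(\Theta Q(x))^{1+\rho},\qquad \Theta^{1+\rho}=e^{\rho H_\alpha(X;c)} .
\end{equation}
The last two identities show that the two expressions for $\eta$ agree.

Fix a strategy $\G$. Let $U$ be uniform on $[0,1)$ and independent of $X$, and put $\underline C\triangleq C_\G(X)-Uc(X)$. The intervals $(C_\G(x)-c(x),C_\G(x)]$ are disjoint, and on the interval of $x$ the density $p_\G$ of $\underline C$ equals $P(x)/c(x)$. For $y>0$, the set $\{p_\G\ge y\}\subset(0,\infty)$ therefore has Lebesgue measure
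\[
m(y)\triangleq\sum_{x:\,P(x)/c(x)\ge y}c(x).
\]
For a ratio strategy this set is $(0,m(y)]$. Since $u^\rho$ is increasing in $u$,
\begin{equation}\label{eq:layer}
\E[\underline C^\rho]=\int_0^\infty\!\!\int_{\{p_\G\ge y\}}u^\rho\,du\,dy\ \ge\ \frac1{1+\rho}\int_0^\infty m(y)^{1+\rho}\,dy,
\end{equation}
with equality for a ratio strategy. Substitute $y=e^{-(1+\rho)z}$, so that $P(x)/c(x)\ge y$ becomes $s(x)\le z$. By \eqref{eq:identities} and \eqref{eq:g}, the right side of \eqref{eq:layer} equals
\begin{equation}\label{eq:F}
\int_\R\Big(e^{-z}\sum_{x:\,s(x)\le z}c(x)\Big)^{1+\rho}dz=\Theta^{1+\rho}\int_\R g^{1+\rho}=F .
\end{equation}
As $C_\G(X)\ge\underline C$, we obtain $K(X)\ge F$.

Now take $\G=\G^\circ$, so that $\E[\underline C^\rho]=F$. From $\underline C\ge(1-U)C_{\G^\circ}(X)$ we get $F\ge\E[C_{\G^\circ}(X)^\rho]/(1+\rho)$. We also have $C_{\G^\circ}(X)\le\underline C+c(X)$. Minkowski's inequality for $\rho\ge1$, and the subadditivity of $u^\rho$ for $\rho<1$, give
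\[
\E[C_{\G^\circ}(X)^\rho]^{1/r}\le F^{1/r}+(\eta F)^{1/r}.
\]
This proves \eqref{eq:oneshot}.

\section{Proof of Theorem \ref{thm:exponent}}\label{app:exponent}

Let $g_n^*\triangleq\sup_zg_n(z)\le1$. By \eqref{eq:g}, $g_n(z+u)\ge e^{-u}g_n(z)$ for $u\ge0$. Since $g_n$ is a probability density, it follows that for every $q>1$,
\[
(g_n^*)^q/q\le\int g_n^q\le(g_n^*)^{q-1}.
\]
Hence $\ln\int g_n^q=o(n)$ if and only if $\ln g_n^*=o(n)$. For $q=1+\rho$, Theorem~\ref{thm:oneshot} shows that the former statement is equivalent to $\frac1\rho\ln K_n=\Lambda_n+o(n)$. For $q=2$ it is equivalent to \eqref{eq:criterion} by Plancherel's identity, because $\hat g_n(t)=\phi_n(t)/(1-\ii t)$. This proves the equivalence.

For the sufficient conditions, note that $\Theta\ge1$. On a finite alphabet, \eqref{eq:identities} therefore gives
\begin{equation}\label{eq:tail}
\Pr(S_i>z)\le B_ie^{-z}.
\end{equation}
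Fix $\eps>0$ and put $\delta_n\triangleq\max_{i\le n}\Pr(S_i>e^{\eps n})$. If the $S_i$ are identically distributed, then $\delta_n\to0$. If $\ln(1+\ln B_i)=o(i)$, then $\max_{i\le n}\ln B_i\le e^{o(n)}$, and $\delta_n\to0$ by \eqref{eq:tail}. In either case, $T_n+W$ lies in $[0,ne^{\eps n}+1]$ with probability at least $(1-\delta_n)^n/2$. Thus $g_n^*\ge e^{-\eps n-o(n)}$. As $\eps$ is arbitrary, $\ln g_n^*=o(n)$.

\section{Proof of Proposition \ref{prop:structure}}\label{app:structure}

We use the Hausdorff--Young inequality \cite[Ch.~4]{folland} in the following forms. Let $1<p\le2$ and $1/p+1/q=1$. For $h\in L^1(\R)\cap L^2(\R)$, we have $\|\hat h\|_q\le C_p\|h\|_p$ and $\|h\|_q\le C_p\|\hat h\|_p$. On a compact abelian group, the $L^q$ norm of a finite linear combination of distinct characters is at most the $\ell^p$ norm of its coefficients.

For a finite measure $\nu$ on $[0,\infty)$, put $D_\nu(t)\triangleq\int(1-\cos ty)\,\nu(dy)$. We have $1-\cos x=|1-e^{\ii x}|^2/2$ for all $x$, and $1-\cos x\ge x^2/3$ for $|x|\le2$. Therefore
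\begin{align}
D_\nu(t-t')&\le2D_\nu(t)+2D_\nu(t'),\label{eq:triangle}\\
D_\nu(t)&\ge\frac{4^{-j}}3\int_{[0,2^j]}y^2\,\nu(dy)\qquad\text{if }2^{-j}\le|t|\le2^{1-j}.\label{eq:shell}
\end{align}
Let $\nu_n$ be the sum of the laws of $|\tilde S_1|,\dots,|\tilde S_n|$. Then $D_{\nu_n}=D_n$, and for $\nu=\nu_n$ the right side of \eqref{eq:shell} is $\lambda_{n,j}/3$. The inequality $x\le e^{x-1}$ gives
\begin{equation}\label{eq:phiD}
|\phi_n(t)|\le e^{-D_n(t)/2}.
\end{equation}

The following lemma is the key estimate. Using \eqref{eq:triangle} to control the sets where $D_n$ is small is a classical device; see \cite{halasz,dolgopyat}. Here we divide $\nu_n$ among the dyadic scales and apply the device once at each scale. Gaining regularity scale by scale is also a theme in work on Bernoulli convolutions \cite{varju}.

\begin{lemma}\label{lem:key}
Assume (A1) and (A2). There is a constant $A_0$ such that, for all large $n$ and all intervals $I$ of length one,
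\begin{equation}\label{eq:key}
\sigma_n\int_Ie^{-D_n(t)/2}\,dt\le A_0,\qquad\sum_{\gamma\in\Gamma\cap I}e^{-D_\infty(\gamma)/2}\le A_0 .
\end{equation}
\end{lemma}

\begin{proof}
By (A2) with $\eps=1/48$, we can fix $k\ge1$ such that, for all large $n$, we have $J\triangleq J_n-k>k$ and
\begin{equation}\label{eq:small}
\sum_{l=k}^{J}x_l\le\frac12,\qquad x_l\triangleq e^{-\lambda_{n,l}/48}.
\end{equation}
Fix such an $n$.

\emph{Step 1: dividing $\nu_n$ among the scales.} For $k\le j\le J$, put
\[
\ell_j\triangleq\min_{j\le l\le J}2^{l-j}\lambda_{n,l}>0,\qquad u_j\triangleq4^j\ell_j .
\]
Then $u_j\le\int_{[0,2^j]}y^2\,d\nu_n$. Also $\ell_{j-1}\le2\ell_j$, that is, $u_{j-1}\le u_j/2$. We construct measures $\pi_{k+1},\dots,\pi_J$ such that $\sum_j\pi_j\le\nu_n$, each $\pi_j$ is carried by $[0,2^j]$, and $\int y^2\,d\pi_j=u_j/2$.

Suppose that $\pi_l$ has been chosen for $k<l<j$. These measures have total second moment $\sum_{k<l<j}u_l/2\le u_j/2$. Hence the restriction of $\nu_n-\sum_{k<l<j}\pi_l$ to $[0,2^j]$ has second moment at least $u_j/2$. We take $\pi_j$ to be this restriction multiplied by a suitable number in $(0,1]$.

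Write $\Delta_j\triangleq D_{\pi_j}$. Then $\sum_j\Delta_j\le D_n$, and \eqref{eq:shell} gives
\begin{equation}\label{eq:Delta}
\Delta_j(t)\ge\ell_j/6\qquad\text{if }2^{-j}\le|t|\le2^{1-j}.
\end{equation}

\emph{Step 2: a recursion over separated sets.} For $k\le j\le J$, let
\[
N_j\triangleq\sup_{\mathcal A}\sum_{t\in\mathcal A}\exp\Big\{-\frac12\sum_{l=k+1}^j\Delta_l(t)\Big\},
\]
where $\mathcal A$ ranges over the $2^{-j}$-separated subsets of $I$. Clearly $N_k\le2^k+1$.

Let $j>k$ and let $\mathcal A\subset I$ be $2^{-j}$-separated. Call $t\in\mathcal A$ \emph{low} if $\Delta_j(t)<\ell_j/24$. Two distinct low points $t,t'$ satisfy $\Delta_j(t-t')<\ell_j/6$ by \eqref{eq:triangle}. Since $|t-t'|\ge2^{-j}$, inequality \eqref{eq:Delta} forces $|t-t'|>2^{1-j}$. So the low points are $2^{1-j}$-separated and contribute at most $N_{j-1}$.

List the remaining points in increasing order and assign them alternately to two sets. Each set is $2^{1-j}$-separated, and each of its points has $e^{-\Delta_j(t)/2}\le e^{-\ell_j/48}$. Hence
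\[
N_j\le(1+2e^{-\ell_j/48})\,N_{j-1}.
\]
By the definition of $\ell_j$ and by \eqref{eq:small},
\[
\sum_{j=k+1}^Je^{-\ell_j/48}\le\sum_{l=k}^J\sum_{m\ge0}x_l^{2^m}\le\sum_{l=k}^J2x_l\le1 .
\]
Thus $N_J\le A_1\triangleq e^2(2^k+1)$. As $\sum_j\Delta_j\le D_n$, we conclude that
\begin{equation}\label{eq:separated}
\sum_{t\in\mathcal A}e^{-D_n(t)/2}\le A_1\quad\text{for every $2^{-J}$-separated }\mathcal A\subset I .
\end{equation}

\emph{Step 3: conclusion.} Integrating \eqref{eq:separated} over the translates of a grid of step $2^{-J}$ gives
\[
\int_Ie^{-D_n/2}\le2^{-J}A_1\le2^{k+1}A_1/\sigma_n .
\]
A fixed finite subset of $\Gamma\cap I$ is $2^{-J}$-separated for large $n$, and $D_n\le D_\infty$. So \eqref{eq:separated} also gives the second inequality in \eqref{eq:key}.
\end{proof}

We now prove the four parts of the proposition.

1) By \eqref{eq:phiD} and \eqref{eq:key}, $\int_{|u|\le\sigma_n/2}|\phi_n(u/\sigma_n)|\,du\le A_0$ for large $n$. Since $|\phi_n(u/\sigma_n)|\to|\psi(u)|$, Fatou's lemma gives $\psi\in L^1(\R)$.

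2) Inequality \eqref{eq:triangle} shows that $\Gamma$ is a group. Every term of the sum in \eqref{eq:key} is positive, so $\Gamma$ is countable.

3) Fix $\gamma\in\Gamma$ and choose $m$ with $\prod_{i>m}|\varphi_i(\gamma)|>0$. The products $\prod_{i=m+1}^n\big(e^{-\ii\gamma S_i}/\overline{\varphi_i(\gamma)}\big)$ form a bounded martingale, so they converge almost surely. Multiply them by the convergent sequence $\prod_{i=m+1}^n|\varphi_i(\gamma)|^2$ and by $e^{-\ii\gamma T_m}\phi_m(\gamma)$. This shows that $e^{-\ii\gamma T_n}\phi_n(\gamma)$ converges almost surely. As $\Gamma$ is countable, there is an outcome at which convergence holds for all $\gamma\in\Gamma$. Let $b_n$ be the value of $T_n$ at that outcome.

4) By \eqref{eq:phiD}, $|\theta(\gamma)|\le e^{-D_\infty(\gamma)/2}\le1$. Summing \eqref{eq:key} over unit intervals shows that the coefficients in \eqref{eq:a} belong to $\ell^p(\Gamma)$ for every $p>1$. The Hausdorff--Young inequality gives the claim for $2\le q<\infty$. The case $q<2$ follows because $d\chi$ is a probability measure.

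\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $f_n(z)\triangleq\sigma_ng_n(m_n+\sigma_nz)$. This is a probability density, and
\begin{equation}\label{eq:scaling}
\int g_n^{1+\rho}=\sigma_n^{-\rho}\|f_n\|_{1+\rho}^{1+\rho},\qquad\hat f_n(\sigma_nt)=\frac{e^{-\ii tm_n}\phi_n(t)}{1-\ii t}.
\end{equation}
The first lemma is a form of R\'enyi's mixing property of limit theorems \cite{renyi}. It does not need (A2).

\begin{lemma}\label{lem:mixing}
Assume (A1), and let $\psi$ be the characteristic function of the limit. For all $\gamma\in\Gamma$ and $u\in\R$,
\[
\hat f_n(\sigma_n\gamma+u)-\frac{e^{-\ii\gamma m_n}\phi_n(\gamma)}{1-\ii\gamma}\,\psi(u)\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Put $\xi_n\triangleq(T_n-m_n)/\sigma_n$. By \eqref{eq:scaling}, it suffices to show that $\E[e^{\ii\gamma T_n}e^{\ii u\xi_n}]-\phi_n(\gamma)\psi(u)\to0$. Fix $m$, and for $n>m$ let $R\triangleq e^{\ii\gamma(T_n-T_m)}$. Then
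\[
\E|R-\E R|^2=1-\prod_{i=m+1}^n|\varphi_i(\gamma)|^2\le D_\infty(\gamma)-D_m(\gamma)\triangleq\delta_m^2 .
\]
So $\E[e^{\ii\gamma T_n}e^{\ii u\xi_n}]$ differs from $\E R\cdot\E[e^{\ii\gamma T_m}e^{\ii u\xi_n}]$ by at most $\delta_m$. The variable $\xi_n-T_m/\sigma_n$ is independent of $T_m$ and has the same limit law as $\xi_n$. Hence $\E[e^{\ii\gamma T_m}e^{\ii u\xi_n}]\to\phi_m(\gamma)\psi(u)$. Since $\E R\cdot\phi_m(\gamma)=\phi_n(\gamma)$, the modulus of the difference in question has upper limit at most $\delta_m$. Finally, $\delta_m\to0$ because $\gamma\in\Gamma$.
\end{proof}

We shall also use the following immediate consequence of (A2):
\begin{equation}\label{eq:large}
\text{for each $L$ there is $k$ such that, for all large $n$, }\ \lambda_{n,j}>L\ \text{ for }k\le j\le J_n-k .
\end{equation}

\begin{lemma}\label{lem:norm}
Assume (A1) and (A2). Then $\|f_n\|_q\to\|f\|_q\,\|a\|_q$ for every $1<q<\infty$.
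\end{lemma}

\begin{proof}
For $L\ge1$, let
\[
\Gamma_L\triangleq\{t:|t|\le L,\ D_\infty(t)\le L\},\qquad\mathcal E_n\triangleq\{t:|t|\le L,\ D_n(t)\le L\}.
\]
The sets $\Gamma_L$ are finite by \eqref{eq:key}, contain $0$, and increase to $\Gamma$. Let $a_L$ be the part of the sum \eqref{eq:a} over $\Gamma_L$. For $x\in\R$, define $\chi_x\in\widehat\Gamma$ by $\chi_x(\gamma)=e^{\ii\gamma x}$. We compare $f_n$ with
\[
f_{n,L}(z)\triangleq f(z)\,a_L(\chi_{m_n-b_n+\sigma_nz}).
\]

\emph{Step 1: norms of $f_{n,L}$.} For $w\in L^1(\R)$ and continuous $h:\widehat\Gamma\to\mathbb C$,
\[
\int_\R w(z)\,h(\chi_{m_n-b_n+\sigma_nz})\,dz\longrightarrow\int_\R w\cdot\int_{\widehat\Gamma}h .
\]
For $h(\chi)=\chi(\gamma)$, this is trivial if $\gamma=0$ and is the Riemann--Lebesgue lemma otherwise. The general case follows by the Stone--Weierstrass theorem. Taking $w=f^q$ and $h=|a_L|^q$ gives
\begin{equation}\label{eq:modelnorm}
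\lim_{n\to\infty}\|f_{n,L}\|_q=\|f\|_q\,\|a_L\|_q\qquad(1\le q<\infty).
\end{equation}

\emph{Step 2: locating $\mathcal E_n$.} We claim that there is $A_L$ such that, for large $n$, every point of $\mathcal E_n$ is within $A_L/\sigma_n$ of $\Gamma_L$. Take $k$ from \eqref{eq:large}, with $12L$ in place of $L$. By \eqref{eq:shell}, for large $n$,
\[
D_n(t)>4L\qquad\text{whenever }2^{k-J_n}\le|t|\le2^{-k}.
\]
The compact sets $\mathcal E_n$ decrease to $\Gamma_L$. So for large $n$, each $t\in\mathcal E_n$ is within $2^{-k}$ of some $\gamma\in\Gamma_L$. By \eqref{eq:triangle}, $D_n(t-\gamma)\le4L$. Hence $|t-\gamma|<2^{k-J_n}\le2^{k+1}/\sigma_n$, which proves the claim.

\emph{Step 3: comparing the Fourier transforms.} Fix $1<p\le2$. We have
\[
\hat f_{n,L}(u)=\sum_{\gamma\in\Gamma_L}\beta_n(\gamma)\,\psi(u-\sigma_n\gamma),\qquad\beta_n(\gamma)\triangleq\frac{\theta(\gamma)e^{-\ii\gamma(m_n-b_n)}}{1-\ii\gamma},
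\]
where $|\beta_n(\gamma)|\le1$. Let $A\ge A_L$, and let $\Omega_n$ be the union of the intervals $[\sigma_n\gamma-A,\sigma_n\gamma+A]$ over $\gamma\in\Gamma_L$. These intervals are disjoint for large $n$. Put $\psi_A\triangleq\psi\mathbf 1_{[-A,A]}$. Lemma~\ref{lem:mixing}, the definition of $\theta$ and bounded convergence give
\[
\Big\|\hat f_n\mathbf 1_{\Omega_n}-\sum_{\gamma\in\Gamma_L}\beta_n(\gamma)\,\psi_A(\cdot-\sigma_n\gamma)\Big\|_p\longrightarrow0 .
\]
The sum here differs from $\hat f_{n,L}$ by at most $|\Gamma_L|\,\|\psi-\psi_A\|_p$ in $L^p$. This bound tends to $0$ as $A\to\infty$, because $\psi$ is bounded and integrable.

If $n$ is large and $u\notin\Omega_n$, then $t=u/\sigma_n$ lies outside $\mathcal E_n$ by Step 2. So $D_n(t)>L$ or $|t|>L$. In the first case, $e^{-pD_n(t)/2}\le e^{-(p-1)L/2}e^{-D_n(t)/2}$. Using \eqref{eq:phiD} and \eqref{eq:scaling}, and summing \eqref{eq:key} over unit intervals, we get
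\[
\int_{\R\setminus\Omega_n}|\hat f_n|^p\le\sigma_n\int_{\R\setminus\mathcal E_n}\frac{e^{-pD_n(t)/2}}{(1+t^2)^{p/2}}\,dt\le C\big(e^{-(p-1)L/2}+L^{1-p}\big),
\]
where $C$ depends only on $p$ and $A_0$. Letting first $n$, then $A$, and then $L$ tend to infinity yields
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\|\hat f_n-\hat f_{n,L}\|_p=0 .
\]

\emph{Step 4: conclusion.} By the Hausdorff--Young inequality,
\begin{equation}\label{eq:approx}
\lim_{L\to\infty}\limsup_{n\to\infty}\|f_n-f_{n,L}\|_q=0
\end{equation}
for $2\le q<\infty$. By \eqref{eq:modelnorm} and Parseval's identity,
\[
\limsup_{n\to\infty}\|f_n-f_{n,L}\|_1\le1+\|a_L\|_1\le1+\|a\|_2 .
\]
Interpolating between $L^1$ and $L^2$ extends \eqref{eq:approx} to $1<q<2$. The lemma follows from \eqref{eq:modelnorm}, \eqref{eq:approx} and $\|a_L\|_q\to\|a\|_q$.
\end{proof}

Let $F_n$ and $\eta_n$ be the quantities of Theorem~\ref{thm:oneshot} for the word $(X_1,\dots,X_n)$. By \eqref{eq:scaling} and Lemma~\ref{lem:norm},
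\begin{equation}\label{eq:Fn}
\sigma_n^{\rho}e^{-\rho\Lambda_n}F_n\longrightarrow\kappa\int_\R f^{1+\rho}.
\end{equation}
The constant $\kappa$ is finite by Proposition~\ref{prop:structure}. Since $\int a\,d\chi=\theta(0)=1$, Jensen's inequality gives $\kappa\ge1$, with equality exactly when $a=1$ almost everywhere. This means that $\theta$ vanishes on $\Gamma\setminus\{0\}$. The product $\prod_i|\varphi_i(t)|$ equals $|\theta(t)|$ on $\Gamma$, and it vanishes off $\Gamma$ by \eqref{eq:phiD}. This proves the criterion for $\kappa=1$.

It remains to pass from the relaxation to actual strategies. For each $i$,
\[
\max_xQ_i(x)^2\le\Pr(\tilde S_i=0)\le\exp\{-\Pr(\tilde S_i\ne0)\}.
\]
For $y>0$ we have $\sum_{j:\,2^j\ge y}4^{-j}y^2\le4/3$. Therefore $\sum_j\lambda_{n,j}\le\frac43\sum_{i\le n}\Pr(\tilde S_i\ne0)$. By \eqref{eq:large}, for each $L>0$ there is $k$ such that, for large $n$,
\[
\prod_{i=1}^n\max_xQ_i(x)\le\exp\Big\{-\frac38\sum_j\lambda_{n,j}\Big\}\le\exp\Big\{-\frac38L(J_n-2k)\Big\}.
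\]
As $L$ is arbitrary and $\sum_xQ_i(x)^{1+\rho}\le\max_xQ_i(x)^\rho$, it follows that
\begin{equation}\label{eq:atoms}
\prod_{i=1}^n\sum_xQ_i(x)^{1+\rho}=O(\sigma_n^{-N})\qquad\text{for every }N .
\end{equation}
By \eqref{eq:Fn}, $\int g_n^{1+\rho}\asymp\sigma_n^{-\rho}$. Hence $\eta_n=O(\sigma_n^{-N})$ for every $N$. Theorem~\ref{thm:oneshot} now gives
\[
F_n\le K_n\le K_n^\circ\le F_n\big(1+O(\sigma_n^{-N})\big)\qquad\text{for every }N.
\]
Together with \eqref{eq:Fn}, this completes the proof.

\section{Proofs of Corollaries \ref{cor:poly} and \ref{cor:iid}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Let $r_m\triangleq(b+2)\ln(m+1)$. By \eqref{eq:tail}, $\E[S_i^2;S_i>r]\le B_i(r^2+2r+2)e^{-r}$ for $r\ge0$. Therefore
\begin{equation}\label{eq:trunc}
\sum_{i=1}^m\E[S_i^2;S_i>r_m]\longrightarrow0\qquad(m\to\infty).
\end{equation}
Also by \eqref{eq:tail}, $0\le\E S_i\le1+\ln B_i\le r_m$ for $i\le m$. As $S_i\ge0$, on the event $|S_i-\E S_i|>r_m$ we have $S_i\ge|S_i-\E S_i|>r_m$. Since $r_n=o(\sqrt{V_n})$, relation \eqref{eq:trunc} gives Lindeberg's condition. Thus (A1) holds with $m_n=\E T_n$, $\sigma_n^2=V_n$ and a standard normal limit.

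Next, $|\tilde S_i|\le\max\{S_i,S_i'\}$. So \eqref{eq:trunc} gives, for large $m$,
\[
\sum_{i=1}^m\E[\tilde S_i^2;|\tilde S_i|\le r_m]=2V_m-o(1)\ge V_m .
\]
For large $j$, let $n_j$ be the largest $m$ with $r_m\le2^j$. Taking $m=\min\{n,n_j\}$, we find for large $n$ and $j$ that
\[
\lambda_{n,j}\ge4^{-j}\min\{V_n,V_{n_j}\}\ge\min\{4^{J_n-j},\,4^{-j}V_{n_j}\}.
\]
We have $\ln n_j\sim2^j/(b+2)$ and $\ln\ln\ln n_j\sim\ln j$. So \eqref{eq:threshold} gives $4^{-j}V_{n_j}/\ln j\to\infty$. For large $k$ and $n$, the sum in (A2) is at most
\[
\sum_{l\ge k}e^{-\eps4^l}+\sum_{j\ge k}\exp\{-\eps4^{-j}V_{n_j}\}.
\]
Both terms are tails of convergent series, so (A2) holds. Finally, the standard normal density has $\int f^{1+\rho}=(2\pi)^{-\rho/2}(1+\rho)^{-1/2}$, and Theorem~\ref{thm:main} gives \eqref{eq:gauss}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iid}]
The sums $\sigma_n^{-1}\sum_{i\le n}\tilde S_i$ converge in distribution to the non-degenerate law with characteristic function $|\psi|^2$. Let $v(r)\triangleq r^{-2}\E[\tilde S_1^2;|\tilde S_1|\le r]$. By the characterization of domains of attraction \cite[Sec.~XVII.5]{feller}, $v$ is regularly varying with index $-\beta$ for some $0<\beta\le2$, and $nv(\sigma_n)$ has a finite positive limit. Potter's bound \cite[Thm.~1.5.6]{bingham} provides $r_0$ such that
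\[
v(r)\ge\tfrac12(\sigma/r)^{\beta/2}v(\sigma)\qquad\text{for }r_0\le r\le\sigma .
\]
Hence there is $\delta>0$ such that, for large $n$ and $\log_2r_0\le j\le J_n$,
\[
\lambda_{n,j}=nv(2^j)\ge\delta\,2^{\beta(J_n-j)/2}.
\]
This implies (A2).

For identical letters, $\Gamma=\{t:|\varphi_1(t)|=1\}$. If $S_1$ is non-lattice, then $\Gamma=\{0\}$ and $\kappa=1$. If $S_1\in s_0+h\mathbb Z$ with $h$ maximal, then $\Gamma=(2\pi/h)\mathbb Z$, and $b_n=ns_0$ gives $\theta\equiv1$. The map $x\mapsto\chi_x$ identifies $\widehat\Gamma$ with $[0,h)$, carrying the measure $dx/h$. For $\gamma\in\Gamma$,
\[
\frac1h\int_0^h\frac{he^{-x}}{1-e^{-h}}\,e^{\ii\gamma x}\,dx=\frac1{1-\ii\gamma}.
\]
So $a(\chi_x)=he^{-x}/(1-e^{-h})$ almost everywhere. Integrating its $(1+\rho)$-th power gives \eqref{eq:lattice}.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Put $p\triangleq\min\{2,1+\rho\}$, let $q$ be its conjugate exponent, and let $\delta\triangleq\eps/(14q)$. For $j\ge1$, set
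\[
y_j\triangleq\frac1{1+e^{2^j}},\qquad w_j\triangleq y_j(1-y_j),\qquad M_j\triangleq\lceil\delta\mu_j/w_j\rceil .
\]
Then $w_j\le1/8$ and $\delta\mu_j\le M_jw_j\le\delta\mu_j+1$. The source consists of consecutive blocks. Block $j$ has $M_j$ binary letters with unit costs and $P_i(1)/P_i(0)=e^{-(1+\rho)2^j}$. For such a letter, $S_i$ is a constant plus $2^j$ times a Bernoulli variable with mean $y_j$.

Since $\{\mu_j\}$ is non-decreasing,
\[
\lambda_{\infty,j}\triangleq\lim_{n\to\infty}\lambda_{n,j}=2\sum_{l=1}^j4^{l-j}M_lw_l\asymp\mu_j .
\]
If $n$ lies in block $j\ge2$, then
\[
\delta4^{j-1}\mu_{j-1}\le V_n\le\tfrac43\,4^j(\delta\mu_j+1).
\]
The centered summands of $T_n$ are bounded by $2^j=o(\sqrt{V_n})$, so Lindeberg's theorem gives (A1). For $\mu_j=\ln(j+2)$ we have $\ln M_j\sim2^j$. Then $\ln n\asymp2^j$ throughout block $j$, and $V_n\asymp4^j\ln j\asymp(\ln n)^2\ln\ln\ln n$.

Let $\gamma_k\triangleq2\pi2^{-k}$ for $k\ge1$. For a letter in block $j$,
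\[
1-|\varphi_i(\gamma_k)|^2=2w_j\big(1-\cos(2^j\gamma_k)\big)\le\tfrac12 .
\]
This quantity vanishes for $j\ge k$, and it is at most $4\pi^24^{j-k}w_j$ for $j<k$. Hence
\[
D_\infty(\gamma_k)\le\tfrac{4\pi^2}3(\delta\mu_k+1)\le14(\delta\mu_k+1),
\]
and so $\gamma_k\in\Gamma$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$, we obtain for all $n$
\[
|\phi_n(\gamma_k)|^q\ge e^{-qD_\infty(\gamma_k)}\ge e^{-14q}e^{-\eps\mu_k}.
\]
Fix $m$. The intervals $[\sigma_n\gamma_k-1,\sigma_n\gamma_k+1]$, $1\le k\le m$, are disjoint for large $n$. Lemma~\ref{lem:mixing} and bounded convergence give
\[
\liminf_{n\to\infty}\|\hat f_n\|_q^q\ge\frac{e^{-14q}}{(1+\pi^2)^{q/2}}\int_{-1}^1e^{-qu^2/2}\,du\ \sum_{k=1}^me^{-\eps\mu_k}.
\]
Letting $m\to\infty$ shows that $\|\hat f_n\|_q\to\infty$. By the Hausdorff--Young inequality, $\|f_n\|_p\to\infty$. Since $f_n^p\le f_n+f_n^{1+\rho}$ and $\int f_n=1$, also $\int f_n^{1+\rho}\to\infty$. By Theorem~\ref{thm:oneshot} and \eqref{eq:scaling},
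\[
V_n^{\rho/2}e^{-\rho\Lambda_n}K_n\ge\int f_n^{1+\rho}\longrightarrow\infty,
\]
which proves the theorem.

For Remark~\ref{rem:dense}, run the construction with any $\delta>0$. The proofs of (A1) and of $\gamma_k\in\Gamma$ are unchanged. Moreover, $\lambda_{n,j}=\min\{\lambda_{\infty,j},\,2\cdot4^{-j}V_n\}$. So (A2) holds when $\sum_je^{-\eps\mu_j}<\infty$ for every $\eps>0$.

\section{Proof of Theorem \ref{thm:additive}}\label{app:additive}

Here $Q_i$, $X_i^*$, $T_n$, $g_n$, $f_n$ and $\Lambda_n=\sum_{i\le n}H_\alpha(X_i)$ all refer to unit costs. Put
\[
R_n\triangleq\bar d_n^{-1}\sum_{i=1}^nd_i(X_i^*)\in[1/d,d].
\]
Then $\E R_n=1$ and $\operatorname{Var}(R_n)\le d^2/n$, so $R_n\to1$ in probability.

Let $F_n^+$ and $\eta_n^+$ be the quantities of Theorem~\ref{thm:oneshot} for the word with the costs \eqref{eq:additive}. In the left side of \eqref{eq:F}, shift $z$ by $\alpha\ln\bar d_n$ and use the first identity of \eqref{eq:identities} for unit costs. This gives
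\[
F_n^+=\bar d_n^{\,\rho}e^{\rho\Lambda_n}\int_\R(g_n^+)^{1+\rho},\qquad g_n^+(z)\triangleq\E\big[R_ne^{T_n-z};\,T_n+\alpha\ln R_n\le z\big].
\]
By Fubini's theorem, $\|g_n^+-g_n\|_1\le\E\,\omega(R_n)$, where
\[
\omega(y)\triangleq\int_\R e^{-u}\,\big|y\mathbf 1_{\{u\ge\alpha\ln y\}}-\mathbf 1_{\{u\ge0\}}\big|\,du .
\]
The function $\omega$ is bounded on $[1/d,d]$ and tends to $0$ as $y\to1$. Hence $\|g_n^+-g_n\|_1\to0$. In addition, $g_n^+(z)\le d^2g_n(z+\ln d)$.

Put $f_n^+(z)\triangleq\sigma_ng_n^+(m_n+\sigma_nz)$. The difference $f_n^+-f_n$ tends to $0$ in $L^1$, and by Lemma~\ref{lem:norm} it is bounded in $L^{2+\rho}$. By interpolation, it tends to $0$ in $L^{1+\rho}$. A second use of Lemma~\ref{lem:norm} gives
\[
F_n^+\sim\kappa\Big(\int_\R f^{1+\rho}\Big)\Big(\frac{\bar d_n}{\sigma_n}\Big)^\rho e^{\rho\Lambda_n}.
\]
Every word costs at most $d\,\bar d_n$, so $\eta_n^+=O(\sigma_n^\rho e^{-\rho\Lambda_n})$. For unit costs, \eqref{eq:identities} gives $e^{-\rho\Lambda_n}=\prod_{i\le n}\sum_xQ_i(x)^{1+\rho}$. Thus $\eta_n^+\to0$ by \eqref{eq:atoms}, and Theorem~\ref{thm:oneshot} completes the proof.

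\end{document}
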